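# Boosting using Branching Programs: A Short Proof

Claude

*Autonomous unpublished manuscript*

Mansour and McAllester showed that, under the $\gamma$-weak index reduction hypothesis, a greedy algorithm builds branching programs $T$ whose index, and hence training error, is at most $e^{-\Omega(\gamma\sqrt{|T|})}$. We prove this theorem, for every index function, from one inequality and a one-line induction. The idea is to add the target value of the index to the index function before deciding which nodes to merge. Level $j$ then needs at most $2j+1$ nodes, so a program of depth $j$ has at most $(j+1)^2$ nodes. The resulting bound is $2(1+\gamma/3)^{-\sqrt{|T|}}$.

## 1. INTRODUCTION

Kearns and Mansour [KM99] analyzed top-down decision tree learning as a boosting process. Their measure of progress is an index function, which bounds the training error and which a weak learner can reduce by a fixed fraction $\gamma$ at any leaf. Mansour and McAllester [MM02] alternated such splits with merges of leaves that have similar proportions of positive examples. This produces a branching program $T$, and their main result (Theorem 3.5 of [MM02]) bounds its index by $e^{-\Omega(\gamma\sqrt{|T|})}$.

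The work lies in merging enough to keep the program small without giving back what the splits have gained. The proof in [MM02] takes four lemmas. It constructs a net whose guarantee is multiplicative for large values of the index and additive for small ones, bounds the loss from merging, tunes the net to the current index, and solves a pair of coupled recurrences for index and size.

Here we fix a geometrically decreasing target $\varepsilon_j$ for the index at depth $j$, and merge according to the *shifted* index $I+\varepsilon_j$. The shifted index is bounded away from zero, so one multiplicative estimate covers all nodes, including pure ones. Its range grows by one geometric step per level, so the widths are at most $1,3,5,\ldots$, whatever the data. No recurrence for the size arises: the square root in the theorem comes from summing the odd numbers. The shift also removes a term involving $\ln(1/\gamma)$ from the size bound of [MM02].

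The algorithm, the use of geometrically spaced buckets, and the comparison of the gain from splitting with the loss from merging are all due to [MM02]. Our contribution is the shift and the fixed schedule that goes with it. Rounding on a shifted logarithmic scale is itself classical, and is known in signal processing as $\mu$-law quantization [Smi57].

Several later papers analyze related algorithms. Kalai and Servedio [KS05] adapt the algorithm to classification noise, working with the index $2\sqrt{q(1-q)}$. Tang, Hatano, and Takimoto [THT23] give a variant with one predicate per level, whose analysis relies on the nets of [MM02]. Globus-Harris et al. [GHK+23] round to a uniform grid in a regression setting and obtain bounds polynomial in the inverse accuracy. Linearly growing width appears in the martingale boosting of Long and Servedio [LS05], which has a short analysis by random walks. That algorithm merges by vote counts and uses an advantage on each class separately. Its analysis does not give the theorem of [MM02], which assumes only the reduction of an arbitrary index.

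Section 2 fixes the definitions. Section 3 gives the algorithm and the complete proof. Section 4 compares the constants with those of [MM02] and notes two consequences of the argument.

## 2. PRELIMINARIES

### 2.1. Learning Model

Fix a finite nonempty training set $S$ of pairs $\langle x,y\rangle$, where $x$ belongs to an instance space $\mathscr X$ and $y\in\{0,1\}$. For nonempty $W\subseteq S$, put $\hat p(W)=|W|/|S|$, and let $\hat q(W)$ be the proportion of pairs in $W$ with $y=1$.

### 2.2. Branching Programs

Let $\mathscr H$ be a class of predicates on $\mathscr X$. A *branching program* $T$ is a rooted directed acyclic graph in which every internal node tests a predicate from $\mathscr H$ and has one outgoing edge for each outcome. An instance follows these tests from the root to a leaf. We write $|T|$ for the number of nodes and $S_n$ for the set of training examples that reach node $n$. Each leaf predicts the majority label of its examples, so the training error is

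$$\hat\varepsilon(T)=\sum_{\ell}\hat p(S_\ell)\min\bigl(\hat q(S_\ell),\,1-\hat q(S_\ell)\bigr),$$

where $\ell$ ranges over the leaves with $S_\ell\neq\emptyset$.

### 2.3. The Weak Index Reduction Hypothesis

An *index function* is a continuous map $I:[0,1]\to[0,1]$ that vanishes at $0$ and $1$, is nondecreasing on $[0,\frac12]$ and nonincreasing on $[\frac12,1]$, and satisfies $I(q)\geqslant\min(q,1-q)$. Neither concavity nor symmetry is assumed. The index of a program is

$$I(T)=\sum_\ell \hat p(S_\ell)\,I(\hat q(S_\ell)),$$

and thus $\hat\varepsilon(T)\leqslant I(T)\leqslant 1$.

A predicate divides a set $W\subseteq S$ into two subsets according to its value. We call the nonempty ones the *pieces* of $W$.

**Definition 1** [MM02]. Let $0<\gamma\leqslant1$. The *$\gamma$-weak index reduction hypothesis* holds if, for every nonempty $W\subseteq S$, some predicate in $\mathscr H$ divides $W$ into pieces $P$ with

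$$\sum_P \hat p(P)\,I(\hat q(P))\leqslant(1-\gamma)\,\hat p(W)\,I(\hat q(W)).\tag{1}$$

We assume this hypothesis from now on. Its connection with weak learning is a result of [KM99], stated as Lemma 2.1 in [MM02]. If for every distribution some predicate in $\mathscr H$ predicts the target function with error at most $\frac12-\delta$, then the hypothesis holds for $I(q)=2\sqrt{q(1-q)}$ and $\gamma=\delta^2/16$. The proof below uses neither this nor any other cited result.

## 3. THE BOOSTING ALGORITHM AND ITS ANALYSIS

The algorithm of [MM02] adds one level at a time. The analysis will specify the cut points and their number.

**Algorithm.**

1. Let $T_0$ be a single node.
2. For $j=1,2,\ldots$, extend $T_{j-1}$ to $T_j$ as follows.
   - (a) Choose cut points $0=u_0<\cdots<u_{w_j}=1$. Call the closed intervals $[u_{i-1},u_i]$ *buckets*, and create a new leaf for each bucket.
   - (b) Label each leaf $\ell$ of $T_{j-1}$ with a predicate satisfying (1) for $W=S_\ell$.
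   - (c) For each resulting piece $P$, direct its edge to the leaf $n(P)$ of the first bucket containing $\hat q(P)$.

An edge taken by no example is directed to the same node as its sibling edge, and new leaves that receive no piece are discarded.

The examples at a new leaf form a disjoint union of pieces, so their value of $\hat q$ is a weighted average of the values of those pieces. As buckets are intervals, we obtain the invariant of [MM02].

**Bucket Invariant:** $\hat q(P)$ and $\hat q(S_{n(P)})$ lie in a common bucket.

**Lemma 3.1.** *Let $\varepsilon>0$, let $\rho>1$, and let $k\geqslant0$ be an integer with $\rho^{k+1}\varepsilon\geqslant1+\varepsilon$. Then level $j$ can be built with at most $2k+1$ buckets so that*

$$I(T_j)+\varepsilon\leqslant\rho\,\bigl((1-\gamma)\,I(T_{j-1})+\varepsilon\bigr).$$

*Proof.* The function $g=I+\varepsilon$ takes its values in $[\varepsilon,\rho^{k+1}\varepsilon]$. It is continuous, and it rises and then falls, so each set $\{q: g(q)\geqslant\rho^i\varepsilon\}$ with $1\leqslant i\leqslant k$ is empty or a closed interval. Cut $[0,1]$ at the endpoints of these intervals. This gives at most $2k+1$ buckets. Within a bucket $g$ crosses none of the values $\rho^i\varepsilon$, so it stays in a single range $[\rho^i\varepsilon,\rho^{i+1}\varepsilon]$. Hence $g(q')\leqslant\rho\,g(q)$ whenever $q$ and $q'$ share a bucket.

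The pieces formed at level $j$ partition $S$. Using the bucket invariant, and then (1) at every leaf of $T_{j-1}$, we get

$$I(T_j)+\varepsilon=\sum_P\hat p(P)\,g(\hat q(S_{n(P)}))\leqslant\rho\sum_P\hat p(P)\,g(\hat q(P))\leqslant\rho\,\bigl((1-\gamma)\,I(T_{j-1})+\varepsilon\bigr).\qquad\blacksquare$$

**Theorem 3.2.** *Under the $\gamma$-weak index reduction hypothesis, the buckets can be chosen so that $w_j\leqslant2j+1$ at every level and, for all $j\geqslant0$,*

$$\hat\varepsilon(T_j)\leqslant I(T_j)\leqslant2\left(1+\frac\gamma3\right)^{-(j+1)}\leqslant2\left(1+\frac\gamma3\right)^{-\sqrt{|T_j|}}.$$

*Proof.* Put $\rho=1+\gamma/3$ and $\varepsilon_j=2\rho^{-(j+1)}$. We show by induction that $I(T_j)\leqslant\varepsilon_j$. If $\varepsilon_j\geqslant1$, as is the case for $j=0$, this holds for any choice of buckets. Otherwise $\rho^{j+1}\varepsilon_j=2\geqslant1+\varepsilon_j$, and Lemma 3.1 applies with $\varepsilon=\varepsilon_j$ and $k=j$. Since $I(T_{j-1})\leqslant\varepsilon_{j-1}=\rho\,\varepsilon_j$, it gives

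$$I(T_j)+\varepsilon_j\leqslant\bigl((1-\gamma)\rho^2+\rho\bigr)\,\varepsilon_j=\left(2-\frac{5\gamma^2+\gamma^3}{9}\right)\varepsilon_j\leqslant2\varepsilon_j .$$

This completes the induction. Finally, $|T_j|\leqslant1+3+\cdots+(2j+1)=(j+1)^2$. $\blacksquare$

Since $\ln(1+\gamma/3)\geqslant\gamma/4$, we have

$$I(T_j)\leqslant 2e^{-\gamma\sqrt{|T_j|}/4}=e^{-\Omega(\gamma\sqrt{|T_j|})},$$

which is Theorem 3.5 of [MM02].

## 4. SUMMARY AND OPEN PROBLEMS

Shifting the index by its target reduces the analysis of branching program boosting to a single induction. The result holds for every index function and at all depths of one run, with no final accuracy fixed beforehand.

The constants compare favorably with the original ones. Theorem 3.2 gives $I(T_j)\leqslant e^{-\gamma\sqrt{|T_j|}/8}$ as soon as $j+1\geqslant6/\gamma$, and in particular whenever $|T_j|\geqslant36/\gamma^2$. The explicit estimate behind the asymptotic statement in [MM02] is

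$$|T_j|\leqslant\frac9{\gamma^2}L_j^2+bL_j+1,\qquad L_j=\ln\frac1{I(T_j)},\tag{2}$$

with $b=O(\gamma^{-2}\ln(1/\gamma))$. For small $\gamma$, this yields an absolute constant in the exponent only from sizes of order $\gamma^{-2}\ln^2(1/\gamma)$ onward. Our run also stays within the width $(9/\gamma)L_j+c$ allowed in [MM02], where $c=O(\gamma^{-1}\ln(1/\gamma))$. Indeed, Theorem 3.2 gives $j+1\leqslant(4/\gamma)(L_j+\ln2)$, and so

$$w_{j+1}\leqslant2j+3\leqslant\frac8\gamma L_j+\frac7\gamma .$$

We note two further consequences, neither of which is needed for the theorem.

First, the algorithm can be run without knowing $\gamma$. At each leaf take the predicate with the greatest index reduction, and at level $j$ take the division into at most $2j+1$ buckets that minimizes $I(T_j)$. This division can be found by dynamic programming over the at most $4j-2$ pieces, sorted by $\hat q$. It does at least as well as the division in Lemma 3.1, so the same induction applies.

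Second, a different shift recovers the intermediate estimates of [MM02], including a decrease of the index from the very first level. While the index is positive, put $K_j=L_j+\ln2$ and build level $j+1$ by Lemma 3.1 with

$$\varepsilon=I(T_j),\qquad\rho=1+\gamma/4,\qquad k=\lfloor K_j/\ln\rho\rfloor .$$

Since $\ln\rho\geqslant\gamma\ln\frac54\geqslant2\gamma/9$, we get $w_{j+1}\leqslant9K_j/\gamma+1$. Since $\rho(2-\gamma)-1\leqslant1-\gamma/2$, we get $I(T_{j+1})\leqslant(1-\gamma/2)\,I(T_j)$, and hence $K_{j+1}\geqslant K_j+\gamma/2$. Therefore $w_{j+1}\leqslant(9/\gamma^2)(K_{j+1}^2-K_j^2)$. Summing over the levels and using $K_0\geqslant\ln2$ gives (2) with the smaller coefficient $b=13/\gamma^2$.

Mansour and McAllester ask whether their rate is optimal and how to handle splits with more than two outcomes. The present argument does not settle either question.

## REFERENCES

[GHK+23] I. Globus-Harris, D. Harrison, M. Kearns, A. Roth, and J. Sorrell, Multicalibration as boosting for regression, arXiv:2301.13767, 2023.

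[KM99] M. Kearns and Y. Mansour, On the boosting ability of top-down decision tree learning algorithms, *J. Comput. System Sci.* **58** (1999), 109–128.

[KS05] A. T. Kalai and R. A. Servedio, Boosting in the presence of noise, *J. Comput. System Sci.* **71** (2005), 266–290.

[LS05] P. M. Long and R. A. Servedio, Martingale boosting, *in* "Learning Theory (COLT 2005)," pp. 79–94, Springer-Verlag, Berlin, 2005.

[MM02] Y. Mansour and D. McAllester, Boosting using branching programs, *J. Comput. System Sci.* **64** (2002), 103–112.

[Smi57] B. Smith, Instantaneous companding of quantized signals, *Bell System Tech. J.* **36** (1957), 653–709.

[THT23] Y. Tang, K. Hatano, and E. Takimoto, Boosting-based construction of BDDs for linear threshold functions and its application to verification of neural networks, arXiv:2306.05211, 2023.
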